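# Urn learning in games of common interest: convergence and classification of the limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any number of agents repeatedly play a finite game in extensive form, in which either all of them win or all of them lose. Each information set carries an urn. Moves are chosen by drawing from the urns, and after a win every ball drawn is duplicated. We prove that in every such game the frequencies of the winning outcomes converge almost surely. For almost every choice of the reliabilities of the moves, we determine the asymptotics of all the urns, including those reinforced with vanishing frequency. Every count either stops or grows like a power of time, and the strategies converge to a Nash equilibrium that is pure at every urn that keeps growing. The possible vectors of exponents are exactly the solutions of an explicit finite system. One consequence is that arbitrarily slight unreliability can make learning fail completely in the two-state signaling game.

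*MSC:* primary 60J20; secondary 91A26, 62L20

*Keywords:* Urn model; Reinforcement learning; Signaling game; Extensive form; Stochastic approximation; Nonconvergence

## 1. Introduction

### 1.1. Motivation

Argiento, Pemantle, Skyrms and Volkov [1] proved that a Sender and a Receiver who learn by reinforcing urns almost surely invent a perfect language for two equally likely states. They proposed a series of richer models, with more states and signals, unequal probabilities, several senders, several receivers, or intermediaries. They also asked for a general method for two steps that they had carried out using special features of their game. One is to prove convergence of the process itself, rather than of a Lyapunov function. The other is to exclude unstable limits near the boundary, where the noise degenerates.

Hu, Skyrms and Tarrès [9] treated one sender and one receiver with any numbers of signals and equally likely states. Kious and Tarrès [10] extended this to pairwise communication on a graph. Both papers prove convergence to the *set* of equilibria of the mean-field ODE, and show that certain stable configurations occur with positive probability. Beggs [2] and Hopkins and Posch [8] studied games in strategic form, where every urn is used in every round. Laslier and Walliser [12] treated generic games of perfect information.

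The main obstacle, emphasized in [10], is that an urn may be reinforced only $o(n)$ times in $n$ rounds. Such an urn is invisible in the normalized state vector. Yet its composition keeps changing, and it decides whether a deviation by another agent pays. The mean vector field is therefore discontinuous at points where the process may well end up, and the standard theory [3,14] does not apply.

We consider all finite win-or-lose games of common interest at once. We prove convergence of the outcome frequencies with no further assumption. For generic games we classify the possible limits at every order of growth.

### 1.2. Games of common interest

The game is played on a finite tree. At some nodes Nature moves with fixed probabilities. The other nodes are partitioned into information sets, and no path from the root meets an information set twice. A **move** $e$ is an information set $u(e)$ together with an action available there. Each leaf is a win for everybody or a loss for everybody. A common payoff in $[0,1]$ can be represented by a final coin toss. All the signaling models proposed in [1] are of this form.

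Let $\Pi$ be the set of winning paths to which Nature gives positive probability, and assume $\Pi\neq\emptyset$. Write $e\in\pi$ or $u\in\pi$ if the path $\pi$ uses the move $e$ or meets the information set $u$. Let $p_\pi>0$ be the product of Nature's probabilities along $\pi$. If each move $e$ is chosen with probability $x_e$, then $\pi$ occurs with probability

$$f_\pi(x)=p_\pi\prod_{e\in\pi}x_e .$$

The value of the move $e$ is $G_e(x):=\partial_{x_e}\sum_\pi f_\pi(x)$. We call $x$ a **Nash equilibrium** if, at every information set, it uses only moves of maximal value. Thus each information set counts as one agent.

To define a generic game, give each move a **reliability** $\rho_e\in(0,1]$. Whenever $e$ is made it misfires with probability $1-\rho_e$, and the round is then lost. This replaces $p_\pi$ by $p_\pi\prod_{e\in\pi}\rho_e$. We keep the notation $p_\pi$ for the modified weights.

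### 1.3. The urn scheme

Each information set $u$ has an urn, also called $u$, with one color for each of its moves. Initially color $e$ has an arbitrary weight $V_e(0)>0$. When play reaches $u$, a color is drawn with probability proportional to its weight. After a win, each color drawn gains weight one. After a loss nothing changes.

For a vector $y$ indexed by paths, put $y_e=\sum_{\pi\ni e}y_\pi$ and $y_u=\sum_{\pi\ni u}y_\pi$. Let $N_\pi(n)$ be the number of wins along $\pi$ in the first $n$ rounds. Then $V_e(n)=V_e(0)+N_e(n)$. With $V_u$ the total weight in urn $u$, the current strategies are $x_e(n)=V_e(n)/V_{u(e)}(n)$. The process $N$ is the Markov chain in which $N_\pi$ increases by one with probability $f_\pi(x(n))$.

### 1.4. Statement of results

**Theorem 1.1.** *In every game, almost surely, $N_\pi(n)/n$ converges for all $\pi\in\Pi$. In particular, the composition of every urn that is reinforced with positive frequency converges. Almost surely on the event that $x(n)$ converges, its limit is a Nash equilibrium.*

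The classification needs some notation. For $\alpha\in[0,1]^\Pi$ let

$$\alpha(e)=\max_{\pi\ni e}\alpha_\pi,\qquad \alpha(u)=\max_{\pi\ni u}\alpha_\pi,\qquad b_\pi=1+\sum_{e\in\pi}\big(\alpha(e)-\alpha(u(e))\big),$$

with $\max\emptyset=0$. A move $e$ is **leading** if $\alpha(e)=\alpha(u(e))>0$, and **minor** if $0<\alpha(e)<\alpha(u(e))$. Given numbers $A_\pi$, let $A(e)$ be their sum over the paths $\pi\ni e$ with $\alpha_\pi=\alpha(e)$, and define $A(u)$ in the same way. Call $\alpha$ **admissible** if the following conditions hold.

- **(A1)** No urn has two leading moves, and no two minor moves have the same exponent $\alpha(e)$.
- **(A2)** If $\alpha_\pi>0$ then $b_\pi=\alpha_\pi$. If $\alpha_\pi=0$ then $b_\pi<0$.
- **(A3)** There are numbers $A_\pi>0$ such that $\alpha_\pi A_\pi=p_\pi\prod_{e\in\pi}A(e)/A(u(e))$ whenever $\alpha_\pi>0$.

Conditions (A2) and (A3) say that the growth laws $A_\pi n^{\alpha_\pi}$ reproduce themselves in the mean, while the remaining paths have summable probabilities. Condition (A1) turns out to express stability.

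**Theorem 1.2.** *Fix a game. For Lebesgue-almost every vector of reliabilities there are finitely many admissible vectors, and the following hold for all initial weights.*

1. *Almost surely there is an admissible $\alpha$ such that $N_\pi(n)/n^{\alpha_\pi}$ has a finite positive limit when $\alpha_\pi>0$, and $N_\pi(n)$ is eventually constant when $\alpha_\pi=0$.*
2. *Every admissible vector occurs with positive probability.*

**Corollary 1.3.** *In the setting of Theorem 1.2, $x(n)$ converges almost surely to a Nash equilibrium. An urn $u$ that is reinforced infinitely often concentrates on its leading move $e^*$, and each of its moves $e$ satisfies*

$$x_e(n)\asymp n^{\alpha(e)-\alpha(u)},\qquad \frac{G_e(x(n))}{G_{e^*}(x(n))}\longrightarrow\frac{\alpha(e)}{\alpha(u)} .$$

So such an urn learns the unique best reply even if it lies off the equilibrium path, and costlier mistakes are rarer by a power of $n$. If no urn stops growing, the limit is a best reply to the completely mixed profiles $x(n)$ for large $n$. It is then a trembling-hand perfect equilibrium.

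In the game of [1], the winning paths are $1A,1B,2A,2B$, indexed by the state and the signal. Arrange their weights $p_\pi$ in a $2\times2$ table.

**Corollary 1.4.** *For almost all reliabilities, the two-state, two-signal game converges almost surely to one of its two languages if and only if no entry of the table is larger than each of its two neighbors and smaller than their sum. If there is such an entry, then with positive probability the limiting Sender ignores the state and the limiting Receiver ignores the signal. This is the case for almost all reliabilities in $(3/4,1]$.*

Section 2 contains the deterministic part of the proofs, and Section 3 the probabilistic part.

## 2. Relation to an ODE

For $y\in[0,\infty)^\Pi$ with $y_\pi>0$, let

$$F_\pi(y)=p_\pi\prod_{e\in\pi}\frac{y_e}{y_{u(e)}} .$$

An **approximate solution** is a continuous, piecewise $C^1$ function $\Lambda:[1,\infty)\to[1,\infty)^\Pi$ such that

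$$\frac{d\Lambda_\pi}{dt}=F_\pi(\Lambda)\,e^{\eta_\pi},\tag{2.1}$$

where $\eta_\pi(t)$ is bounded, and tends to zero if $\Lambda_\pi\to\infty$. Note that $\Lambda=O(t)$. Lemma 3.1 will show that the compensator of the urn process is an approximate solution.

Throughout, $s=\log t$ and **a prime denotes $d/ds$**. The letters $c,C$ denote positive constants that may change from line to line. The norm $|\cdot|$ is the $\ell^1$-norm unless stated otherwise, and $K$ is the largest number of moves in a path. Put $\varphi(y)=(y-1)\log y\ge0$.

**Lemma 2.1.** *For $y>0$, $\delta>0$ and $\eta$ in a bounded set,*

$$(ye^\eta-1)\log y\ge c\varphi(y)-C\eta^2,\tag{2.2}$$

$$|y-1|+|\log y|\le\delta+C_\delta\varphi(y),\tag{2.3}$$

$$\varphi(y)\ge\frac{(y-1)^2}{\max(1,y)},\qquad \varphi(y)\ge\frac{\log^2y}{1+|\log y|}.\tag{2.4}$$

**Proof.** If $|\log y|\ge2|\eta|$, then $ye^\eta-1$ has the sign of $y-1$ and at least a constant times its size. Otherwise both $(ye^\eta-1)\log y$ and $\varphi(y)$ are $O(\eta^2)$. This proves (2.2). Inequality (2.3) is trivial near $y=1$, and elsewhere its left side is $O(\varphi(y))$. For (2.4), use $|\log y|\ge|y-1|/\max(1,y)$ and $|y-1|\ge1-e^{-|\log y|}$. □

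### 2.1. Convergence of frequencies

**Proposition 2.2** (*Frequencies converge*). *If $\Lambda$ is an approximate solution with $|\eta_\pi|\le C\Lambda_\pi^{-1/3}$, then $q=\Lambda/t$ converges.*

The vector $q$ stays in a cube $\mathcal Q=(0,C]^\Pi$. On this cube define

$$\gamma_\pi=\frac{F_\pi(q)}{q_\pi},\qquad \Phi(q)=\sum_\pi q_\pi(\log\gamma_\pi+1),\qquad D(q)=\sum_\pi q_\pi\varphi(\gamma_\pi).$$

Since

$$\sum_\pi q_\pi\log F_\pi(q)=\sum_\pi q_\pi\log p_\pi+\sum_e q_e\log q_e-\sum_u q_u\log q_u,$$

the function $\Phi$ is bounded and $\partial\Phi/\partial q_\pi=\log\gamma_\pi$. For one sender and one receiver with equally likely states, $\Phi$ is, up to normalization, the mutual information of state and signal among past wins.

Lyapunov functions of this entropic type appear in [4,13]. In [4] they are combined with the Łojasiewicz inequality at interior limit points; see [15] for that inequality in stochastic approximation. We need a version that is valid up to the boundary, and we obtain it by the method of Kurdyka [11].

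Call a set or function *definable* if it is given by a first-order formula over the reals using $+$, $\times$ and $\exp$. By Wilkie's theorem [18] this structure is o-minimal. We use two consequences [5]. A definable family of nonempty sets has a definable selection. A definable function on $(0,\varepsilon)$ is $C^1$, monotone and of constant sign on some smaller interval $(0,\varepsilon')$.

**Lemma 2.3.** *For each $w\in\mathbb R$ there are $\varepsilon>0$ and a nonincreasing integrable function $\theta$ on $(0,\varepsilon)$ such that $\theta(v)\sqrt{D(q)}\ge1$ whenever $q\in\mathcal Q$ and $v=w-\Phi(q)\in(0,\varepsilon)$.*

**Proof.** Since $\Phi(\mathcal Q)$ is an interval, we may assume that $\{\Phi=w-v\}$ is nonempty for all small $v>0$. Let $\delta(v)$ be the infimum of $D$ on this set. Select definably a point $q(v)$ in it with $D(q(v))\le\delta(v)+v^2$. For small $v$, each coordinate of $q(v)$ is $C^1$ and monotone.

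We have $cq_\pi^K\le F_\pi\le1$, so $|\log\gamma_\pi|\le C(1+|\log q_\pi|)$. By (2.4) it follows that $|\log\gamma_\pi|\le C\sqrt D\,q_\pi^{-2/3}$. Differentiating $\Phi(q(v))=w-v$ now gives

$$(\delta(v)+v^2)^{-1/2}\le C\sum_\pi q_\pi(v)^{-2/3}\Big|\frac{dq_\pi}{dv}\Big| .$$

By monotonicity, the right side is integrable near zero. The sign of $\delta(v)-v^2$ is constant near zero, and it must be positive because $1/v$ is not integrable. Hence $\delta^{-1/2}$ is integrable near zero, where it is also monotone. Take $\theta=\delta^{-1/2}$ if this is nonincreasing, and a large constant otherwise. □

**Proof of Proposition 2.2.** We have $q_\pi'=q_\pi(\gamma_\pi e^{\eta_\pi}-1)$. By (2.2), (2.4) and the bound on $\eta$,

$$\Phi(q)'\ge cD-Ce^{-2s/3},\qquad |q'|\le C\sqrt D+Ce^{-s/3}.$$

So $\Phi(q)$ has a limit $w$. For a suitable $C_1>0$, the function $Z=w-\Phi(q)+C_1e^{-2s/3}$ decreases to zero and satisfies $-Z'\ge cD$. It suffices to prove $\int\sqrt D\,ds<\infty$.

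At large times with $Z\ge2C_1e^{-2s/3}$ we have $w-\Phi\in[Z/2,Z]$. Lemma 2.3 then gives

$$\sqrt D\le\theta(Z/2)D\le-C\theta(Z/2)Z',$$

which is integrable.

If $[k,k+1]$ contains times with $Z<2C_1e^{-2s/3}$, let $s_k$ be their infimum. Then $\int_{s_k}^{k+1}D\le CZ(s_k)\le Ce^{-2k/3}$. By Cauchy–Schwarz, $\int_{s_k}^{k+1}\sqrt D\le Ce^{-k/3}$, and this is summable in $k$. □

### 2.2. Ladders

We now sort the paths by their order of growth, beginning with the largest. A **ladder** of height $j$ consists of disjoint nonempty sets $B_1,\dots,B_j\subset\Pi$, exponents $\alpha_1>\dots>\alpha_j>0$, and amplitudes $A_\pi>0$ for $\pi\in\bigcup B_i$. These data must be built from the empty ladder by the following recursion.

Given a ladder, let $R=\Pi\setminus\bigcup B_i$. Set $\alpha_\pi=\alpha_i$ on $B_i$ and $\alpha_\pi=0$ on $R$. A move or urn is **old** if it occurs in a path of $\bigcup B_i$, and **new** otherwise. For $\pi\in R$ define

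$$\beta_\pi=1+\sum_{\text{old }e\in\pi}\alpha(e)-\sum_{\text{old }u\in\pi}\alpha(u),$$

$$k_\pi=p_\pi\frac{\prod_{\text{old }e\in\pi}A(e)}{\prod_{\text{old }u\in\pi}A(u)},\qquad g_\pi(q)=\frac{\prod_{\text{new }e\in\pi}q_e}{\prod_{\text{new }u\in\pi}q_u}.$$

Here $q\in[0,\infty)^R$ and $q_\pi>0$. The function $g_\pi$ is homogeneous of degree $d_\pi$, where $d_\pi$ is the number of new moves of $\pi$ made at old urns. Moreover

$$(q_\pi/|q|)^K\le g_\pi(q)/|q|^{d_\pi}\le1.\tag{2.5}$$

A **rung** is a pair $(\alpha,q)$, with $\alpha>0$ and $0\ne q\in[0,\infty)^R$, such that for every $\pi$ in the support $B$ of $q$,

$$\beta_\pi+(d_\pi-1)\alpha=0,\qquad k_\pi g_\pi(q)=\alpha q_\pi.\tag{2.6}$$

The rung is **free** if $d_\pi=1$ throughout $B$. In that case (2.6) is invariant under scaling $q$, and we require $|q|=1$. Any other rung is **driven**. A ladder of height $j+1$ is obtained by appending a rung with $\alpha<\alpha_j$ (any rung if $j=0$), setting $B_{j+1}=B$, $\alpha_{j+1}=\alpha$ and $A_\pi=q_\pi$.

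Let $\Gamma$ be the rational span of $1,\alpha_1,\dots,\alpha_j$. A driven rung has $\alpha\in\Gamma$. To each rung we attach the matrix

$$L=\Big(\frac{\partial\log g_\pi}{\partial\log q_{\pi'}}\Big)_{\pi,\pi'\in B}.$$

**Proposition 2.4** (*Generic ladders are nondegenerate*). *For almost every $\rho$ there are finitely many ladders, and each of them has finitely many rungs. A free rung has $\alpha\notin\Gamma$ and $\dim\ker(L-I)=1$. A driven rung has $\ker(L-I)=0$.*

**Proof.** We use parametric transversality [7]: if $H(q,\rho)$ is a smooth submersion, then any given point is a regular value of $H(\cdot,\rho)$ for almost every $\rho$.

Argue by induction on the height, and fix the sets $B_1,\dots,B_j$ and $B$. The ladders with sets $B_1,\dots,B_j$ depend only on the reliabilities of the old moves. Fix values of these for which there are finitely many such ladders, and fix one ladder. The exceptional sets below are countable unions of semialgebraic sets. By Fubini's theorem it is therefore enough to vary the reliabilities of the new moves. These enter $k_\pi$ through the factor $\prod_{\text{new }e\in\pi}\rho_e$.

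For $q\in(0,\infty)^B$ put $H_\pi(q,\rho)=\log(k_\pi g_\pi(q)/q_\pi)$. The derivative of $H$ in $\log q$ is $L-I$. Its derivative in $\log\rho$ is the incidence matrix $S=(\mathbf 1_{e\in\pi})$, where $e$ runs over the new moves occurring in $B$. Also

$$\log g=S\,X(q),\qquad X_e(q)=\begin{cases}\log(q_e/q_{u(e)})&\text{if $u(e)$ is new,}\\ \log q_e&\text{if $u(e)$ is old.}\end{cases}\tag{2.7}$$

So the range of $L$ lies in the range of $S$. The ranges of $L-I$ and $S$ therefore span $\mathbb R^B$, and $H$ is a submersion.

In the driven case, $\alpha$ is determined by $B$. For almost every $\rho$, the matrix $L-I$ is invertible at every solution of $H=(\log\alpha)\mathbf 1$.

In the free case, $H$ is invariant under scaling $q$. Its restriction to $\{|q|=1\}$, which has dimension $|B|-1$, is thus still a submersion. For each of the countably many positive $\alpha\in\Gamma$, the equation $H=(\log\alpha)\mathbf 1$ has no solution for almost every $\rho$, by dimension. Now treat $\alpha$ as an additional unknown. For almost every $\rho$, the derivative in $(q,\alpha)$ is invertible at every solution. Hence $L-I$, which annihilates $\mathbf 1$, has rank $|B|-1$.

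In both cases the solutions form a discrete semialgebraic set, which is finite. □

From now on, whenever ladders are used, $\rho$ is as in Proposition 2.4. The number $1$ and the exponents of the free rungs of a ladder then form a basis of $\Gamma$. Let $\deg$ be the rational linear form on $\Gamma$ that equals one on this basis. By induction, using (2.6), we have $\deg\alpha_i=1$ for all $i$ and $\deg\beta_\pi=1-d_\pi$. In particular,

$$\beta_\pi=0\quad\Longrightarrow\quad d_\pi=1.\tag{2.8}$$

Say that $\Lambda$ **follows** a ladder if there are positive functions $m[\beta]$ of time, indexed by $\beta\in\Gamma$, with

$$m[1]=t,\qquad m[\beta+\tilde\beta]=m[\beta]\,m[\tilde\beta],\qquad(\log m[\beta])'\to\beta,$$

such that

$$\Lambda_\pi\sim A_\pi m[\alpha_i]\ \text{ and }\ (\log\Lambda_\pi)'\to\alpha_i\quad(\pi\in B_i),\qquad \Lambda_\pi=o(m[\alpha_j])\quad(\pi\in R).$$

Every approximate solution follows the empty ladder. A ladder is **complete** if $\beta_\pi<0$ for all $\pi\in R$.

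**Proposition 2.5** (*Every scale settles down*). *Every approximate solution follows a complete ladder, with $\Lambda_\pi$ bounded for $\pi\in R$.*

**Proof.** Suppose $\Lambda$ follows a ladder of height $j$. In this proof all vectors and sums are restricted to $R$. Let $M=|\Lambda|$. Inserting the asymptotics of the old moves and urns in (2.1) gives

$$\Lambda_\pi'=\gamma_\pi e^{\eta_\pi}\Lambda_\pi,\qquad \gamma_\pi:=k_\pi m[\beta_\pi]\,g_\pi(\Lambda)/\Lambda_\pi,$$

with a new $\eta$ that has the same properties as before. If $M$ is bounded, then $m[\beta_\pi]$ is integrable in $s$. Since $m[0]=1$, this forces $\beta_\pi<0$, and we are done.

Assume then that $M\to\infty$, so that $\sum\Lambda_\pi|\eta_\pi|=o(M)$. We show that $\Lambda$ follows a ladder of height $j+1$. This suffices, because the height cannot exceed $|\Pi|$.

*Step 1: the next exponent is positive.* Let $\alpha=\limsup(\log M)/s\le1$. Suppose $\alpha=0$. Then $\Lambda_\pi'=t^{\beta_\pi+o(1)}$, so $\beta_\pi>0$ is impossible, while $\beta_\pi<0$ makes $\Lambda_\pi$ bounded. The largest coordinate thus eventually has $\beta_\pi=0$, and so $d_\pi=1$ by (2.8). Now (2.5) gives $M'\ge cM$, a contradiction. Hence $\alpha>0$.

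*Step 2: a Lyapunov function for each growth rate.* Put $h_\pi=\beta_\pi+(d_\pi-1)\alpha$, and call $\pi$ *neutral* if $h_\pi=0$. By (2.5), $\Lambda_\pi'\le t^{\alpha+h_\pi+o(1)}$. So for some $\varepsilon>0$,

$$\sum_{h_\pi<0}\Lambda_\pi=O(t^{\alpha-2\varepsilon}).\tag{2.9}$$

For $a>0$ define

$$\Psi_a=\sum_\pi\Lambda_\pi\Big(\log\frac{\gamma_\pi}a+1-d_\pi\Big),\qquad E_a=\sum_\pi\Lambda_\pi\,\varphi\Big(\frac{\gamma_\pi}a\Big)+\sum_{h_\pi\ne0}\Lambda_\pi .$$

The computation made for $\Phi$ gives $\partial\Psi_a/\partial\Lambda_\pi=\log(\gamma_\pi/a)$. Taking account of the explicit time dependence through $m[\beta_\pi]$, we get

$$\Psi_a'-a\Psi_a=a\sum_\pi\Lambda_\pi\Big(\frac{\gamma_\pi}ae^{\eta_\pi}-1\Big)\log\frac{\gamma_\pi}a+\sum_\pi\Lambda_\pi\big(\beta_\pi+(d_\pi-1)a\big)+o(M).$$

By (2.2) and (2.9), the inequality

$$\Psi_a'-a\Psi_a\ge cE_a-o(M)-O(t^{\alpha-2\varepsilon})\tag{2.10}$$

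holds for $a=\alpha$. If $\alpha\notin\Gamma$, then every neutral path has $d_\pi=1$ and $\beta_\pi=0$, so (2.10) holds for all $a$ close enough to $\alpha$.

We record three further facts. First, $|\Psi_a|\le CsM$ for large $s$, by (2.5). Second, by (2.3), for each $\delta>0$ and all large $s$,

$$\Big|\Psi_\alpha-\sum_\pi(1-d_\pi)\Lambda_\pi\Big|+|\Lambda'-\alpha\Lambda|\le\delta M+C_\delta E_\alpha.\tag{2.11}$$

Third, directly from the definition of $E_a$:

(∗) If $E_a/M\to0$ and $\Lambda/M\to r$ along a sequence of times, then $r$ is supported on neutral paths, and $\gamma_\pi\to a$ on its support.

*Step 3: the case $\alpha\notin\Gamma$.* For neutral paths, $\gamma_\pi=k_\pi g_\pi(\Lambda/M)/(\Lambda_\pi/M)$. So in (∗) the pair $(a,r)$ is a free rung. There are finitely many rungs. Hence for every $a\neq\alpha$ close to $\alpha$ we eventually have $E_a\ge cM$, and

$$(e^{-as}\Psi_a)'\ge e^{-as}\big(cM-O(t^{\alpha-2\varepsilon})\big).$$

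Take $a$ slightly less than $\alpha$. Since $M$ is nondecreasing, $\int e^{-as}M\,ds=\infty$, and so $e^{-as}\Psi_a\to\infty$. Thus eventually $\Psi_a>0$ and $M\ge t^a/(Cs)$. It follows that $M=t^{\alpha+o(1)}$, and the last term of (2.10) is $o(M)$.

Take $a$ slightly greater than $\alpha$. Then $e^{-as}\Psi_a$ is eventually increasing and tends to zero, so eventually $\Psi_a<0$. Since $\Psi_a=\Psi_\alpha-M\log(a/\alpha)$, these two sign conditions give $\Psi_\alpha=o(M)$.

Let $I$ be the interval that starts at $s$ and ends at $s+1$ or when $M$ has doubled, whichever comes first. Integrating (2.10) and then (2.11) gives

$$\int_IE_\alpha=o(M(s)),\qquad\int_I|\Lambda'-\alpha\Lambda|=o(M(s)).$$

By the second estimate, $I$ eventually has length at least $1/3$, and $\Lambda/M$ varies by $o(1)$ on $I$. By the first, $E_\alpha/M=o(1)$ at some point of $I$. So by (∗), every limit point $r$ of $\Lambda/M$ gives a free rung $(\alpha,r)$. The limit set is connected and finite, so $\Lambda/M$ converges to one such $r$.

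On the support $B$ of $r$ we have $(\log\Lambda_\pi)'\to\alpha$. Put $m[\alpha]=\sum_{\pi\in B}\Lambda_\pi$, and extend $m$ multiplicatively to $\Gamma\oplus\mathbb Q\alpha$.

*Step 4: the case $\alpha\in\Gamma$.* Put $q=\Lambda/m[\alpha]$, $\psi=\Psi_\alpha/m[\alpha]$ and $\ell(q)=\sum(1-d_\pi)q_\pi$. Let $\mathcal C$ be the finite set of vectors $q^*$ such that $(\alpha,q^*)$ is a rung. Call a time *$\delta$-calm* if $E_\alpha\le\delta M$. We claim that along any sequence of times tending to infinity,

$$E_\alpha/M\to0\quad\Longrightarrow\quad\operatorname{dist}(q,\mathcal C)\to0\ \text{ and }\ \psi-\ell(q)\to0.\tag{2.12}$$

To see this, pass to a subsequence with $\Lambda/M\to r$. For neutral paths,

$$\gamma_\pi=k_\pi|q|^{d_\pi-1}g_\pi(\Lambda/M)/(\Lambda_\pi/M).$$

No free rung has its exponent in $\Gamma$, so by (∗) the support of $r$ contains a path with $d_\pi\ne1$. Therefore $|q|$ has a finite positive limit, and $q$ converges to a point of $\mathcal C$. The second assertion in (2.12) follows from (2.11).

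At large times that are not $\delta$-calm, (2.10) and (2.11) give

$$\psi'\ge c_\delta\big(|\psi|+|q|+|q'|\big)-Ce^{-\varepsilon s}.\tag{2.13}$$

There are arbitrarily large $\delta$-calm times for every $\delta>0$. Suppose not. Then for a suitable $C_1$, the function $\tilde\psi=\psi-C_1e^{-\varepsilon s}$ eventually satisfies $\tilde\psi'\ge c(|\tilde\psi|+|q|)$. Since $|\tilde\psi|\le e^{o(s)}$, it must remain nonpositive. It then decays exponentially, and so does $\int_s^\infty|q|$. As $M$ is nondecreasing, this contradicts the definition of $\alpha$.

Fix $\sigma>0$ so small that the closed balls of radius $2\sigma$ about the points of $\mathcal C$ are disjoint. By (2.12), choose $\delta_0$ such that at all large $\delta_0$-calm times, $q$ is at distance less than $\sigma$ from a point $q^*\in\mathcal C$. Write $c_0=c_{\delta_0}$. Then choose $\delta<\delta_0$ such that $|\psi-\ell(q^*)|<c_0\sigma/4$ at all large $\delta$-calm times.

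A large time with $\operatorname{dist}(q,\mathcal C)\ge2\sigma$ lies in a bounded maximal interval of times that are not $\delta$-calm. Throughout this interval $\psi'\ge-Ce^{-\varepsilon s}$. While $\operatorname{dist}(q,\mathcal C)\ge\sigma$, inequality (2.13) holds with the constant $c_0$, and during those times $q$ travels a distance of at least $2\sigma$. So $\psi$ gains at least $c_0\sigma$ over the interval, and $\ell(q^*)$ is strictly larger at its right end than at its left end.

The point $q^*$ can change only across such intervals, and $\mathcal C$ is finite. Hence there are finitely many such intervals. Since $\sigma$ is arbitrarily small, $q$ converges to a point of $\mathcal C$. On the support of the limit, $(\log\Lambda_\pi)'\to\alpha$.

*Step 5.* If $j\geq1$, then $M=o(m[\alpha_j])$ gives $\alpha\le\alpha_j$. Equality is impossible in Step 3 because $\alpha_j\in\Gamma$, and in Step 4 because $M\asymp m[\alpha]$. So $\Lambda$ follows a ladder of height $j+1$. □

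A ladder is **stable** if none of the rungs used to build it has a matrix $L$ with an eigenvalue greater than one. The next proof adapts the trace argument of Eshel and Akin [6] for the instability of mixed equilibria.

**Proposition 2.6** (*Stable means admissible*). *The admissible vectors are exactly the vectors $(\alpha_\pi)$ of the stable complete ladders. In each rung of a stable ladder, every new urn that occurs does so with a single move. A driven rung has no new move at an old urn. A free rung has exactly one, and it belongs to all the paths of the rung.*

**Proof.** For a rung with support $B$, let $\nu$ be the number of new moves occurring in $B$ minus the number of new urns occurring in $B$. We have

$$L_{\pi\pi'}=q_{\pi'}\Big(\sum_{\text{new }e\in\pi\cap\pi'}\frac1{q_e}-\sum_{\text{new }u\in\pi\cap\pi'}\frac1{q_u}\Big).$$

So $L$ is similar to a symmetric matrix, and its trace is $\nu$. Its rank is at most $\nu$ by (2.7), since $X(q)$ satisfies one constraint for each new urn. If no eigenvalue exceeds one, then $1$ must therefore have multiplicity $\nu$. By Proposition 2.4, this gives $\nu=0$ for a driven rung and $\nu=1$ for a free rung. Conversely, if $\nu\le1$ then no eigenvalue exceeds one.

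Every path of a free rung contains a new move at an old urn. The structural assertions follow, and they imply (A1). Conditions (A2) and (A3) restate (2.6) and completeness.

Now let $\alpha$ be admissible. Put $\Lambda_\pi=1+A_\pi t^{\alpha_\pi}$ if $\alpha_\pi>0$, and $\Lambda_\pi=1+\int_1^tv^{b_\pi-1}dv$ otherwise. By (A2) and (A3) this is an approximate solution. By Proposition 2.5 it follows a complete ladder, whose exponents must be the $\alpha_\pi$. By (A1) every rung of that ladder has $\nu\le1$, so the ladder is stable. □

## 3. Probabilistic analysis

Let the rounds take place at the times of an independent Poisson process of rate one. The number of rounds by time $t$ is asymptotic to $t$, so it suffices to prove the theorems in continuous time. Now $N_\pi$ jumps at rate $f_\pi(x(t))$. Put

$$\Lambda_\pi(t)=1+\int_0^tf_\pi(x(v))\,dv .$$

**Lemma 3.1.** *Almost surely, for a random constant $C$, we have $|N_\pi-\Lambda_\pi|\le C\Lambda_\pi^{2/3}$, and $\Lambda$ is an approximate solution with $|\eta_\pi|\le C\Lambda_\pi^{-1/3}$.*

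**Proof.** We can write $N_\pi(t)=Y_\pi(\Lambda_\pi(t)-1)$ with Poisson processes $Y_\pi$ of rate one. This gives the first bound. For $e\in\pi$, the ratio $V_e/\Lambda_e$ is then bounded away from zero and equals $1+O(\Lambda_e^{-1/3})$. The same holds for each urn $u\in\pi$. Finally, $\Lambda_u,\Lambda_e\ge\Lambda_\pi$. □

**Proof of Theorem 1.1.** Convergence of $N/t$ follows from Lemma 3.1 and Proposition 2.2.

Suppose that $x(t)\to x$. Then $V_u/t\to\bar G_u:=\sum_{u(e)=u}x_eG_e(x)$. If $x$ is not an equilibrium, some move $e$ at some urn $u$ has $G_e(x)>\bar G_u$. For this move,

$$(\log\Lambda_e)'=\frac{V_e}{\Lambda_e}\cdot\frac{t\,G_e(x(t))}{V_u}.$$

The first factor is bounded away from zero, and the second eventually exceeds $1+c$. Hence $\Lambda_e\to\infty$, the first factor tends to one, and $\Lambda_e/t\to\infty$. This is impossible. □

Two more propositions are needed for Theorem 1.2. For a complete ladder, write $B=\bigcup B_i$. Say that the ladder **occurs** if $\Lambda$ follows it and is bounded on $R$.

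**Proposition 3.2** (*Unstable ladders do not occur*). *A complete ladder that is not stable occurs with probability zero.*

**Proposition 3.3** (*Stable ladders trap the process*). *Fix a stable complete ladder. With positive probability, $N_\pi\asymp t^{\alpha_\pi}$ for $\pi\in B$ and no path of $R$ ever wins. Almost surely on the event that the ladder occurs, $N_\pi/t^{\alpha_\pi}$ has a finite positive limit for every $\pi\in B$.*

By Lemma 3.1 and Propositions 2.4 and 2.5, one of finitely many complete ladders occurs almost surely. Together with Proposition 2.6, the two propositions therefore imply Theorem 1.2.

The criterion of [14] does not give Proposition 3.2. Each rung has its own noise level, and the effect of the other rungs on the unstable one can be much larger than that rung's noise. We remove this effect by subtracting two copies of the process. The comparison with a slightly perturbed copy is in the spirit of [16].

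**Proof of Proposition 3.2.** Let the $l$th rung satisfy $Lv=\lambda v$ with $\lambda>1$ and $v\ne0$. Extend $v$ by zero to $\mathbb R^B$. Fix a small $\theta>0$, to be chosen in terms of the ladder alone. In this proof $|\cdot|$ is the Euclidean norm.

For $z\in\mathbb R^B$, let $y_\pi=e^{z_\pi}$ on $B$ and $y_\pi=0$ on $R$, and put $\gamma_\pi(z,t)=tF_\pi(y)/y_\pi$. Call a trajectory *$(\theta,T)$-regular* if no path of $R$ wins after time $T$, and $z_\pi=\log N_\pi$ satisfies the following for all $t_1\ge t\ge T$ and $\pi,\pi'\in B$:

1. $|z_\pi(t)-\alpha_\pi\log t|\le\theta\log t$;
2. $|z_\pi(t)-z_{\pi'}(t)-\log(A_\pi/A_{\pi'})|\le\theta$ if $\alpha_\pi=\alpha_{\pi'}$;
3. $|\log(\gamma_\pi(z(t),t)/\alpha_\pi)|\le\theta$;
4. $|z_\pi(t_1)-z_\pi(t)-\alpha_\pi\log(t_1/t)|\le\theta(1+\log(t_1/t))$.

If the ladder occurs, the trajectory is $(\theta,T)$-regular for large $T$. Suppose this has positive probability. By Lévy's zero–one law there are vectors $n^T$, $T\in\mathbb N$, taken from one regular trajectory, such that the process started from $n^T$ at time $T$ is $(\theta,T)$-regular with probability tending to one.

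*Step 1: a second copy.* Let $\tau=\log(t/T)$ and choose $\pi_i\in B_i$. Define the weights

$$\omega_\pi(\tau)=\big(n^T_{\pi_k}e^{\alpha_k\tau}\big)^{1/2},\qquad\text{where }k=k(\pi)=\max(i,l)\text{ for }\pi\in B_i .$$

Fix a large $\kappa$, and let $\Delta_\pi=\lfloor\kappa v_\pi n^T_\pi/\omega_\pi(0)\rfloor$ on $B_l$ and $\Delta_\pi=0$ elsewhere. Let $N$ and $\tilde N$ be independent copies of the process, started at time $T$ from $n^T$ and $n^T+\Delta$.

The processes $N$ and $\tilde N-\Delta$ start at the same point. At a common state with urn contents $V$, their jump rates $f_\pi$ and $\tilde f_\pi$ satisfy

$$\frac{\tilde f_\pi}{f_\pi}=\prod_{e\in\pi}\frac{1+\Delta_e/V_e}{1+\Delta_{u(e)}/V_{u(e)}} .$$

For large $T$, the relative entropy of the law of $\tilde N-\Delta$ with respect to that of $N$ is

$$\mathcal H=\tilde{\mathbb E}\int_T^\infty\sum_\pi\Big(\tilde f_\pi\log\frac{\tilde f_\pi}{f_\pi}-\tilde f_\pi+f_\pi\Big)dt\le C\,\tilde{\mathbb E}\int_T^\infty\sum_\pi\tilde f_\pi\sum_{e\in\pi}\Big(\frac{\Delta_e^2}{V_e^2}+\frac{\Delta_{u(e)}^2}{V_{u(e)}^2}\Big)dt .$$

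The last expectation is that of a sum over wins, and each win that uses $e$ raises $V_e$ and $V_{u(e)}$ by one. Hence

$$\mathcal H\le C\sum_e\frac{\Delta_e^2}{V_e(T)}+C\sum_u\frac{\Delta_u^2}{V_u(T)}=O(\kappa^2).$$

An event of probability $p$ for $N$ has probability at most $(\mathcal H+\log2)/\log(1/p)$ for $\tilde N-\Delta$. So $\tilde N-\Delta$ is also $(\theta,T)$-regular with probability tending to one.

Let $\sigma$ be the first time at which $N$ or $\tilde N$ violates $(2\theta,T)$-regularity. Since $\Delta_\pi/n^T_\pi\to0$ on $B$, we have $\mathbb P(\sigma=\infty)\to1$ as $T\to\infty$. In the rest of the proof $T$ is large, and constants do not depend on $\kappa$ or $T$.

*Step 2: the equation for the difference.* Before $\sigma$, the drift of $z_\pi$ in the time $\tau$ is $\gamma_\pi(z,t)+O(1/N_\pi)$. Its martingale part has predictable variation growing at rate $O(1/N_\pi)$. The same holds for $\tilde z=\log\tilde N$. We have

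$$\frac{\partial\gamma_\pi}{\partial z_{\pi'}}=\gamma_\pi\,(U-I)_{\pi\pi'},\qquad U_{\pi\pi'}=\sum_{e\in\pi\cap\pi'}\frac{y_{\pi'}}{y_e}-\sum_{u\in\pi\cap\pi'}\frac{y_{\pi'}}{y_u}.$$

In particular

$$|U_{\pi\pi'}|\le C\min(1,\,y_{\pi'}/y_\pi).\tag{3.1}$$

Conditions 1 and 2 are convex in $z$, so they hold, with $2\theta$, on the segment from $z$ to $\tilde z$. On this segment $\log y_e=z_\pi+\log(A(e)/A_\pi)+O(\theta)$ for any $\pi\in B$ with $e\in\pi$ and $\alpha_\pi=\alpha(e)$. The same is true for urns. There are two consequences. First, $\log\gamma_\pi$ is within $O(\theta)$ of an affine function of $z$, so condition 3 gives $\gamma_\pi=\alpha_\pi+O(\theta)$ on the whole segment. Second, $U$ is within $O(\theta)$ of a constant matrix whose diagonal blocks are the matrices $L$ of the rungs.

Put $w_\pi=\omega_\pi(\tilde z_\pi-z_\pi)$. By conditions 1, 2 and 4, $\omega_\pi^2\le Ce^{2\theta\tau}\min(N_\pi,\tilde N_\pi)$. Averaging the Jacobian over the segment, we obtain before $\sigma$

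$$dw=J(\tau)w\,d\tau+a(\tau)\,d\tau+d\xi .$$

Here $|a|\le Ce^{\theta\tau}$, and $\xi$ is a martingale whose predictable variation grows at rate at most $Ce^{2\theta\tau}$. The matrix $J$ is the averaged Jacobian conjugated by $\operatorname{diag}(\omega)$, plus $\operatorname{diag}(\alpha_{k(\pi)}/2)$.

If $k(\pi)=k(\pi')$, then $\omega_\pi=\omega_{\pi'}$. Otherwise $J_{\pi\pi'}=O(t^{-c})$, by (3.1) and the relation $\omega_\pi=t^{\alpha_{k(\pi)}/2+O(\theta)}$. So $J$ is within $O(\theta)$ of a constant matrix $J_\infty$ that depends only on the ladder. By (3.1), the entries of $J_\infty$ with $\pi'\in B_l$ and $\alpha_\pi>\alpha_l$ also vanish. Therefore

$$J_\infty v=\alpha_l\big(\lambda-\tfrac12\big)v .$$

*Step 3: the copies separate.* Choose $\mu\in(\alpha_l/2,\ \alpha_l(\lambda-\frac12))$ that is not the real part of an eigenvalue of $J_\infty$. There is a symmetric matrix $Q$ with

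$$(J_\infty-\mu I)^{\mathsf T}Q+Q(J_\infty-\mu I)\ge2I .$$

To construct it, take the usual Lyapunov forms on the expanding and contracting subspaces of $J_\infty-\mu I$, with opposite signs. Write $Q(y)=y^{\mathsf T}Qy$. Applying the inequality to $v$ shows that $Q(v)>0$. We choose $\theta<\mu$ so small that the inequality holds with $J(\tau)$ on the left and $I$ on the right.

Set $a=0$ and stop $\xi$ after $\sigma$, and define

$$\zeta(\tau)=\int_\tau^\infty e^{-\mu r}\big(a(r)\,dr+d\xi(r)\big).$$

Then $\zeta\to0$ almost surely and $\mathbb E|\zeta(\tau)|^2\le Ce^{-2(\mu-\theta)\tau}$. On $\{\sigma=\infty\}$, the function $Y=e^{-\mu\tau}w+\zeta$ solves $dY/d\tau=(J-\mu I)(Y-\zeta)$. Consequently

$$\frac{d}{d\tau}Q(Y)\ge|Y|^2-C|Y||\zeta|\ge-C|\zeta|^2 .$$

On the same event $|\tilde z-z|=O(\log t)$. Since $\mu>\alpha_l/2$, it follows that $Y\to0$. Thus

$$Q(w(0)+\zeta(0))\le C\int_0^\infty|\zeta|^2d\tau\qquad\text{on }\{\sigma=\infty\}.$$

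As $T\to\infty$ we have $w(0)\to\kappa v$, so the left side is at least $\frac12\kappa^2Q(v)-C|\zeta(0)|^2$. Taking expectations gives $\kappa^2\,\mathbb P(\sigma=\infty)\le C$. Let $T\to\infty$ and then $\kappa\to\infty$ to reach a contradiction. □

**Proof of Proposition 3.3.** For each $T$, the state with $N_\pi(T)=\lceil A_\pi T^{\alpha_\pi}\rceil$ on $B$ and $N_\pi(T)=0$ on $R$ has positive probability. Start from this state, and redefine $\Lambda_\pi(t)=N_\pi(T)+\int_T^tf_\pi$. With probability tending to one as $T\to\infty$, we have $|N_\pi-\Lambda_\pi|\le\Lambda_\pi^{2/3}$ for all $\pi\in B$ and $t\ge T$.

Let $T_1$ be the first time at which this bound fails, or a path of $R$ wins, or some ratio $\Lambda_\pi/(A_\pi t^{\alpha_\pi})$ with $\pi\in B$ leaves $(1/2,2)$. Put $m[1]=t$, put $m[\alpha_i]=\sum_{\pi\in B_i}\Lambda_\pi$ for the free rungs, and extend $m$ multiplicatively.

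We show by induction on $i$ that on $[T,T_1)$, with constants independent of $T$,

$$\Lambda_\pi=A_\pi m[\alpha_i]\big(1+O(t^{-c})\big)\quad(\pi\in B_i),\qquad(\log m[\alpha_i])'=\alpha_i+O(t^{-c}).\tag{3.2}$$

Let $\pi\in B_i$, and use the words old and new relative to the first $i-1$ rungs. By induction, an old move has $V_e=A(e)m[\alpha(e)](1+O(t^{-c}))$, and similarly for an old urn. By Proposition 2.6, each move of $\pi$ at a new urn has $x_e=1-O(t^{-c})$.

If the rung is driven, $\pi$ has no other moves, and $\beta_\pi=\alpha_i$. If it is free, then $\beta_\pi=0$ and $\pi$ has one other move, whose weight is $m[\alpha_i](1+O(t^{-c}))$. In both cases $g_\pi=1$ in (2.6), so $k_\pi=\alpha_iA_\pi$. Therefore

$$\Lambda_\pi'=\alpha_iA_\pi m[\alpha_i]\big(1+O(t^{-c})\big).$$

For a free rung, summing over $B_i$ gives the second part of (3.2). For a driven rung, that part follows from the induction hypothesis by multiplicativity. Hence $(\Lambda_\pi-A_\pi m[\alpha_i])'=O(t^{\alpha_i-c})$. The initial value of this difference is $O(T^{\alpha_i-c})$, and we may take $c<\alpha_i$. Integration gives the first part of (3.2).

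By (3.2), $\Lambda_\pi=A_\pi t^{\alpha_\pi}(1+O(T^{-c}))$ on $[T,T_1)$. So for large $T$ no ratio leaves $(1/2,2)$ at time $T_1$. Before $T_1$, a path $\pi\in R$ wins at rate $O(t^{b_\pi-1})$ with $b_\pi<0$. The integral of this rate over $[T,\infty)$ tends to zero. Thus $\mathbb P(T_1=\infty)\to1$, which proves the first assertion.

On the event that the ladder occurs, the same induction applies to the original $\Lambda$. Lemma 3.1 and the estimates $\Lambda_\pi=t^{\alpha_\pi+o(1)}$ replace the bounds that define $T_1$. The constants are then random, and $c$ is decreased at each step to absorb the factors $t^{o(1)}$. By (3.2), $(\log m[\alpha_i])'-\alpha_i$ is integrable in $s$. This proves the second assertion, and completes the proof of Theorem 1.2. □

**Proof of Corollary 1.3.** Theorem 1.2 and (A1) give the convergence of $x$ and the order of $x_e$. The limit is an equilibrium by Theorem 1.1. Since a complete ladder occurs, $tf_\pi/N_\pi\to\alpha_\pi$ on $B$ and $tf_\pi\to0$ on $R$. Therefore

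$$\frac{tG_e}{V_{u(e)}}=\frac{t\sum_{\pi\ni e}f_\pi}{V_e}\longrightarrow\alpha(e).$$

Divide by the same relation for $e^*$. □

**Proof of Corollary 1.4.** The first rung of any ladder has exponent one. By (A1), no two paths with exponent one share a row or a column of the table. If there are two such paths, the limit is a language.

Otherwise there is just one, say $1A$. Write $a=\alpha_{1B}$, $b=\alpha_{2A}$ and $z=\alpha_{2B}$, all less than one. If $z>0$, then (A2) reads $1+z=\max(a,z)+\max(b,z)$, which forces $z<\min(a,b)$. The two moves of $2B$ are then minor with equal exponents, contrary to (A1). So $z=0$.

If $a=0$ then $b_{1B}=0$, contrary to (A2). Thus $a>0$, and likewise $b>0$. Condition (A3) now gives

$$A_{1A}=p_{1A},\qquad a=p_{1B}/p_{1A},\qquad b=p_{2A}/p_{1A}.$$

For almost all reliabilities $a\ne b$. The vector is then admissible exactly when $a,b<1$ and $b_{2B}=1-a-b<0$, which is the stated condition. Both of the Sender's urns then concentrate on $A$, and both of the Receiver's on $1$.

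If all reliabilities exceed $3/4$, the ratio of any two entries exceeds $9/16$. The largest entry therefore satisfies the condition. □

## 4. Discussion

Theorem 1.2 reduces the question of whether a generic network of urn learners must coordinate optimally to a finite computation. One lists the admissible vectors and checks whether each limiting success rate $\sum_{\alpha_\pi=1}p_\pi$ is maximal. The exponents are found recursively from (2.6). Power-law growth just outside a trapping set was found for vertex-reinforced random walk by Volkov [17]. Here there is a whole hierarchy of such growth rates, and its lower levels decide which equilibria can be reached.

The trap in Corollary 1.4 shows why the lower levels matter. Its limit is not even a local maximum of the probability of winning. If the Sender used $B$ in state 2 with probability $\epsilon$, and the Receiver answered $B$ by 2 with probability $\epsilon$, they would gain $p_{2B}\epsilon^2$. But the two urns involved hold about $n^b$ and $n^a$ balls, so the joint experiment has probability of order $n^{-a-b}$, which is summable.

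The same construction works with any numbers of signals and equally likely states, for almost all reliabilities above $3/4$. The row and the column of the largest weight grow, and every other path stops. Almost sure learning in [1] therefore depends on the exact symmetry of that game.

For exactly symmetric games our results are less complete. Theorem 1.1 gives convergence of the frequencies in every model proposed in [1], but Theorem 1.2 need not apply. In particular, we have not decided whether the two-sender and two-receiver games of [1], with perfectly reliable moves, always reach an optimum. In such games rungs can come in continua, as they do when synonyms form [9], and a free exponent can coincide with an earlier one.

**Problem.** Does the composition of every urn converge almost surely in every game of common interest, including the games excluded from Theorem 1.2?
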